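\documentclass[10pt]{llncs}
\usepackage[english]{babel}
\usepackage{a4}
\usepackage{amsmath,amssymb}

\newcommand{\V}[1]{\mbox{\normalfont\textsl{#1}}}
\newcommand{\M}[1]{\mbox{\normalfont\texttt{#1}}}
\newcommand{\K}[1]{\mbox{\normalfont\textbf{#1}}}
\newcommand{\At}{\;\K{at}\;}
\newcommand{\In}{\;\K{in}\;}
\newcommand{\Send}[2]{\K{send}\ \M{#1}\ \K{to}\ #2}
\newcommand{\Add}[1]{\K{add}\ q\ \K{to}\ #1}
\newcommand{\Rem}[1]{\K{remove}\ q\ \K{from}\ #1}
\newcommand{\Nat}{\mathbb{N}}
\begin{document}
\begin{center}
{\Large A short correctness proof of Hesselink's\\[2pt]
partial mutual exclusion algorithm}\\
\mbox{}\\
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Hesselink's algorithm provides partial mutual exclusion for possibly
infinitely many processes, numbered by natural numbers, that exchange
reliable asynchronous messages. It is starvation free under weak
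fairness. If weak fairness is assumed only for one process and its
communications, that process completes or aborts every attempt unless
it is eventually in permanent conflict with a fixed other process. The
original proof uses 31 invariants and a variant function, and was
carried out with a proof assistant. We prove the same theorems for the
same algorithm by an argument that can be checked by hand. It rests on
five local observations and four balance equations. Both progress
theorems and absence of deadlock follow from one lemma.
\end{abstract}

\medbreak\noindent
Key words: drinking philosophers; starvation freedom; weak fairness;
place invariants

\section{Introduction}

In the partial mutual exclusion problem, a process $p$ that wants to
execute its critical section \V{CS} is handed a finite set $\V{nbh}.p$
of other processes, its neighbours. The set may be different at every
attempt. Two processes are \emph{in conflict} if each is a neighbour of
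the other:
\[ p\bowtie q \quad\equiv\quad q\in\V{nbh}.p \;\land\; p\in\V{nbh}.q\;. \]
Processes in conflict must not be in \V{CS} together. This is a version
of the drinking philosophers problem of Chandy and Misra \cite{ChM84}
on a complete graph, which is allowed to be infinite.

Hesselink \cite{Hes11} solved the problem with an algorithm that uses
finite memory per process and three to six messages per neighbour for
each critical section. It allows attempts to be aborted, and it serves
conflicting attempts first-come first-served (FCFS), in the sense of
Theorem~\ref{fcfs} below. His main results are two progress theorems.
\emph{Starvation freedom} says that every attempt ends if the whole
system is weakly fair. \emph{Maximal concurrency} assumes weak fairness
only for a process $p$ and for the handling of messages from and to
$p$. It says that every attempt of $p$ ends, unless $p$ is eventually
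in permanent conflict with one other process.

We give a short proof of these theorems. The algorithm, the fairness
assumptions and the conclusions are those of \cite{Hes11}, and no
result of that paper is assumed.

\subsection{Sketch of the proof}

Seen from one ordered pair of processes, the algorithm has twelve kinds
of steps, each of which raises or lowers a few counters by one. We list
them in a table and use the table twice.

First, every row preserves four linear equations. With five facts about
private variables, these give mutual exclusion and FCFS.

Second, every row that handles a message consumes something produced by
an earlier row. So when a process stops initiating exchanges of some
kind with another, the counters of these exchanges become constant.
Fairness makes the final message counts zero, and the equations then
tell us whom a starving process is waiting for. This is always a
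conflicting process that also starves and that is smaller in a
well-founded order. The conflict gives maximal concurrency and the
order gives starvation freedom.

\subsection{Overview and verification}

Section~\ref{algorithm} recalls the algorithm. Section~\ref{safety}
proves mutual exclusion, FCFS and the message count, without fairness
assumptions. Section~\ref{liveness} proves starvation freedom, maximal
concurrency and absence of deadlock, which are Theorems 2, 3 and 1 of
\cite{Hes11}, respectively. The proofs are given in full and have not
been checked by machine. We do not treat the informal claims of
\cite{Hes11} that presuppose a bound on message delays.

\subsection{Related research}

The closest work is the proof in \cite{Hes11}, which was verified with
the proof assistant PVS. It has 31 named invariants, among them the
well-foundedness of a global priority relation. It also uses a ghost
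array of forks, a separate proof of absence of deadlock, and a weighted
variant function for the hardest waiting condition.

We owe three ideas to the informal discussion in Section 2.4 of that
paper: waiting in the outer protocol is ordered by time of arrival,
waiting in the inner protocol is ordered by process number, and FCFS
prevents repeated overtaking. Our facts A1--A4 occur among its
invariants, and our equation B2 is its invariant \V{Kq0}. The point of
the present paper is that three more equations of the same shape,
together with the local fact A5, replace the remaining invariants, and
that passing to final values in these equations replaces the variant
function.

In a sequel, Hesselink \cite{Hes12} treats resource allocation with a
related algorithm that deliberately gives up FCFS. Its proof also
relies on PVS. The idea of treating starvation freedom and concurrency
as a single property appears there.

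Linear conservation laws are the place invariants of Petri net theory
\cite{Mur89}; see Reisig \cite{Rei95} for Petri net proofs of
distributed algorithms. The design of an FCFS layer around a mutual
exclusion layer is that of Lycklama and Hadzilacos \cite{LyH91}. For
ordinary mutual exclusion among finitely many processes, it is
classical that FCFS and deadlock freedom imply starvation freedom
\cite{Lam86}, because a starving process eventually holds up all
others. That is no longer true for partial mutual exclusion, and we
apply the idea to one pair of processes at a time.

\subsection{Messages and channels}

The processes form an arbitrary subset of $\Nat$. If $p<q$, we call $p$
\emph{lower} and $q$ \emph{higher}. There are five types of messages:
\M{notify}, \M{withdraw}, \M{ack}, \M{req} and \M{gra}. The number of
messages of type $m$ in transit from $p$ to $q$ is written $m.p.q$, and
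is initially~$0$.

In the code of $p$, the command $\K{send}\ m\ \K{to}\ S$ increments
$m.p.q$ for every $q\in S$. An alternative with guard $\K{get}\ m$ in
$\K{receive}(q,p)$ is enabled when $m.q.p>0$, and it decrements $m.q.p$
when taken. Nothing is assumed about the order of delivery.

\section{The Algorithm} \label{algorithm}

Figure~\ref{code} gives the algorithm of \cite{Hes11}, with the
original variable names and line numbers. We have left out the ghost
variable \V{fork}, on which no guard and no other variable depends.

\begin{figure}[t]
\small
\[
\begin{array}{l@{\quad}l}
\multicolumn{2}{l}{\K{environ}(p):}\\
\quad\M{start}: & \V{pc}=11 \;\to\;
  \mbox{choose a finite \V{nbh} with $p\notin\V{nbh}$};\ \V{pc}:=12.\\
\quad\M{abort12}: & \V{pc}=12\land p\in\V{AE} \;\to\;
  \V{nbh}:=\emptyset;\ \V{pc}:=11.\\
\quad\M{abort13}: & \V{pc}=13\land p\in\V{AE} \;\to\;
  \Send{withdraw}{\V{nbh}};\\
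 & \qquad \V{wack}:=\V{nbh};\ \V{nbh}:=\emptyset;\
   \V{prio}:=\emptyset;\ \V{pc}:=11.\\
\quad\M{abort14}: & \V{pc}=14\land p\in\V{AE}\land
  \V{need}\cap H=\emptyset \;\to\\
 & \qquad \Send{gra}{\V{nbh}\cap H};\ \Send{withdraw}{\V{nbh}};\\
 & \qquad \V{wack}:=\V{nbh};\ \V{need}:=\emptyset;\
   \V{nbh}:=\emptyset;\ \V{pc}:=11.\\[6pt]
\multicolumn{2}{l}{\K{forward}(p):}\\
\quad\mbox{step 12}: & \V{pc}=12\land\V{wack}=\emptyset \;\to\;
  \Send{notify}{\V{nbh}};\\
 & \qquad \V{prio}:=\V{nbh}\cap(\V{before}\setminus\V{after});\
   \V{pc}:=13.\\
\quad\mbox{step 13}: & \V{pc}=13\land\V{prio}=\emptyset \;\to\;
  \Send{req}{\V{nbh}\cap H};\\
 & \qquad \V{need}:=\V{nbh}\cap(H\cup\V{away});\ \V{pc}:=14.\\
\quad\mbox{step 14}: & \V{pc}=14\land\V{need}=\emptyset \;\to\;
  \Send{withdraw}{\V{nbh}};\\
 & \qquad \V{wack}:=\V{nbh};\ \V{pc}:=15.\\
\quad\mbox{step 15}: & \V{pc}=15 \;\to\; \V{CS};\ \V{pc}:=16.\\
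\quad\mbox{step 16}: & \V{pc}=16 \;\to\; \Send{gra}{\V{nbh}\cap H};\
  \V{nbh}:=\emptyset;\ \V{pc}:=11.\\[6pt]
\multicolumn{2}{l}{\K{receive}(q,p):}\\
\quad\M{notify}: & \K{get}\ \M{notify} \;\to\; \Add{\V{before}}.\\
\quad\M{withdraw}: & \K{get}\ \M{withdraw} \;\to\;
  \Rem{\V{prio}};\ \Add{\V{after}}.\\
\quad\M{after}: & q\in\V{before}\cap\V{after} \;\to\\
 & \qquad \Rem{\V{before}\ \K{and}\ \V{after}};\ \Send{ack}{\{q\}}.\\
\quad\M{ack}: & \K{get}\ \M{ack} \;\to\; \Rem{\V{wack}}.\\
\quad\M{req}: & \K{get}\ \M{req} \;\to\; \Add{\V{prom}}.\\
\quad\M{gra}: & \K{get}\ \M{gra} \;\to\;
  \Rem{\V{away}\ \K{and}\ \V{need}}.\\
\quad\M{prom}: & q\in\V{prom}\setminus\V{away}\land
  \neg(\V{pc}\geq 15\land q\in\V{nbh}) \;\to\\
 & \qquad \Send{gra}{\{q\}};\ \Add{\V{away}};\ \Rem{\V{prom}};\\
 & \qquad \K{if}\ \V{pc}=14\land q\in\V{nbh}\ \K{then}\
   \Add{\V{need}}.
\end{array}
\]
\caption{Hesselink's algorithm for process $p$, where
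$H=\{q\mid p<q\}$}\label{code}
\end{figure}

Process $p$ consists of $\K{environ}(p)$, $\K{forward}(p)$, and a
component $\K{receive}(q,p)$ for each $q$. Its program counter \V{pc}
starts at 11. Its eight other private variables are sets of processes,
which start empty and are finite in every reachable state. We write
$v.p$ for the variable $v$ of $p$, and we write $p\At k$ and $p\In L$
for $\V{pc}.p=k$ and $\V{pc}.p\in L$. The processes that may abort form
an arbitrary fixed set \V{AE}.

An \emph{execution} is an infinite sequence of states, indexed by times
$0,1,2,\dots$, that begins with the initial state. Each later state
either repeats its predecessor or arises from it by the atomic
execution of one enabled alternative of one process.

A process is \emph{idle} at line 11. An \emph{attempt} of $p$ is a
maximal period in which $p$ is not idle. Throughout an attempt,
$\V{nbh}.p$ is a constant finite set that does not contain $p$, and
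$\V{pc}.p$ moves upward from 12, one line at a time. An attempt that
ends has either been aborted or passed through \V{CS}.

The algorithm has two layers. In the \emph{outer protocol}, an attempt
is announced by \M{notify} and the announcement is cancelled by
\M{withdraw}. The receiver answers the two together with \M{ack}. At
line 13, a process waits for the neighbours whose announcements it held
when it made its own. In the \emph{inner protocol}, a process asks each
higher neighbour for permission by \M{req}, obtains it by \M{gra}, and
returns it by another \M{gra}. At line 14, it waits for these
permissions, and also for the return of those it has lent to lower
neighbours.

\section{Verification of Safety} \label{safety}

\subsection{Local invariants}

The following five facts hold in every reachable state. They hold
initially, and each can be checked independently of the others.

\begin{description}
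\item[A1.] \emph{If $p\In\{13,14\}$, then $\V{wack}.p=\emptyset$.}

Step 12 waits for \V{wack} to be empty, and \V{wack} grows only in
steps that leave $\{13,14\}$.

\item[A2.] \emph{$\V{prio}.p\subseteq\V{nbh}.p\cap
(\V{before}.p\setminus\V{after}.p)$, and $\V{prio}.p=\emptyset$ unless
$p\At 13$.}

Only step 12 adds to \V{prio}, and both exits from line 13 leave it
empty. An element leaves $\V{before}\setminus\V{after}$ only in the
alternative \M{withdraw}, which removes it from \V{prio} as well.

\item[A3.] \emph{$\V{need}.p\subseteq\V{nbh}.p$, and
$\V{need}.p=\emptyset$ unless $p\At 14$.}

Only neighbours are added to \V{need}, and only on arrival at line 14
or while there. Both exits from line 14 leave it empty.

\item[A4.] \emph{All elements of $\V{prom}.p$ are lower than $p$.}

They are senders of \M{req} messages, which go only to higher
processes.

\item[A5.] \emph{If $p\In\{14,15,16\}$ and $q\in\V{nbh}.p$ and $q<p$,
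then $q\in\V{need}.p$ if and only if $q\in\V{away}.p$.}

The premise becomes true only in step 13, which establishes the
equivalence. While the premise holds, the two sides are affected only
by \M{gra} and \M{prom} of $\K{receive}(q,p)$. The former makes both
false. The latter is then enabled only at line 14, and makes both true.
\end{description}

\subsection{The balance equations}

Let $|b|$ be 1 if $b$ is true and 0 otherwise. We define
\begin{align*}
\V{outer}(p,q) &= |\,p\In\{13,14\}\land q\in\V{nbh}.p\,|\;,\\
\V{inner}(p,q) &= |\,p\In\{14,15,16\}\land q\in\V{nbh}.p\,|\;,\\
\V{hold}(p,q) &= \V{inner}(p,q)-|q\in\V{need}.p|\;.
\end{align*}
By A3, $\V{hold}(p,q)$ is 0 or 1. For $p<q$, it indicates that $p$
holds the permission of~$q$.

\begin{lemma}\label{balance}
Every reachable state satisfies, for $p\ne q$,
\begin{align}
\M{notify}.p.q+|p\in\V{before}.q|+\M{ack}.q.p
  &= |q\in\V{wack}.p|+\V{outer}(p,q)\;, \tag{B1}\\
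\M{withdraw}.p.q+|p\in\V{after}.q|+\M{ack}.q.p
  &= |q\in\V{wack}.p|\;, \tag{B2}
\end{align}
and, for $p<q$,
\begin{align}
\M{req}.p.q+|p\in\V{prom}.q|+\M{gra}.q.p &= |q\in\V{need}.p|\;,
  \tag{B3}\\
\M{gra}.q.p+\V{hold}(p,q)+\M{gra}.p.q &= |p\in\V{away}.q|\;.
  \tag{B4}
\end{align}
In every execution, the terms of these equations change exactly as
listed in Table~\ref{moves}.
\end{lemma}

\begin{table}[t]
\caption{The steps that change terms of B1, B2 (rows 1--6) and, for
$p<q$, of B3, B4 (rows 7--12). Starred rows apply when
$q\in\V{nbh}.p$ before the step. The other rows are alternatives of
$\K{receive}(q,p)$ or $\K{receive}(p,q)$.}\label{moves}
\centering\footnotesize
\renewcommand{\arraystretch}{1.2}
\begin{tabular}{l@{\ \ }c@{\ \ }l@{\quad}l@{\quad}l}
\hline
row & by & alternative & lowered by 1 & raised by 1\\
\hline
1* & $p$ & step 12 & & $\V{outer}(p,q)$, $\M{notify}.p.q$\\
2* & $p$ & step 14, \M{abort13}, & $\V{outer}(p,q)$ &
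   $\M{withdraw}.p.q$, $|q\in\V{wack}.p|$\\
   & & or \M{abort14} & & \\
3 & $q$ & \M{notify} & $\M{notify}.p.q$ & $|p\in\V{before}.q|$\\
4 & $q$ & \M{withdraw} & $\M{withdraw}.p.q$ & $|p\in\V{after}.q|$\\
5 & $q$ & \M{after} & $|p\in\V{before}.q|$, $|p\in\V{after}.q|$ &
   $\M{ack}.q.p$\\
6 & $p$ & \M{ack} & $\M{ack}.q.p$, $|q\in\V{wack}.p|$ & \\
\hline
7* & $p$ & step 13 & & $\M{req}.p.q$, $|q\in\V{need}.p|$\\
8 & $q$ & \M{req} & $\M{req}.p.q$ & $|p\in\V{prom}.q|$\\
9 & $q$ & \M{prom} & $|p\in\V{prom}.q|$ &
   $\M{gra}.q.p$, $|p\in\V{away}.q|$\\
10 & $p$ & \M{gra} & $\M{gra}.q.p$, $|q\in\V{need}.p|$ &
   $\V{hold}(p,q)$\\
11* & $p$ & step 16 or \M{abort14} & $\V{hold}(p,q)$ & $\M{gra}.p.q$\\
12 & $q$ & \M{gra} & $\M{gra}.p.q$, $|p\in\V{away}.q|$ & \\
\hline
\end{tabular}
\end{table}

\begin{proof}
Initially all terms are 0. Every row of the table changes the two sides
of each equation by the same amount. By induction, it is therefore
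enough to show that the table is correct for a step from a reachable
state in which the equations hold.

No step outside the table changes a term. This is read off from the
code, using that for $p<q$ the alternative \M{prom} of
$\K{receive}(q,p)$ is disabled by A4.

Rows 1, 5 and 9 are immediate from the commands and their guards. Row 2
follows from A1 and row 7 from A3. In row 11 we have
$q\notin\V{need}.p$ before the step, by A3 or by the guard of
\M{abort14}, so $\V{hold}(p,q)$ drops from 1 to 0.

The remaining six rows receive a message. Here we must know that an
element listed as added was absent, and that an element listed as
removed was present. All terms are nonnegative, and all right-hand
sides are at most 1; for B1 this is A1. Hence, in any equation in which
the received message is counted, the other terms on the left are 0 and
the right-hand side is 1. This gives what is needed, by B1 for row 3,
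by B2 for rows 4 and 6, by B3 for rows 8 and 10, and by B4 for row 12.
\qed
\end{proof}

\subsection{Mutual exclusion}

\begin{theorem}\label{pmx}
In no reachable state are two conflicting processes both in
$\{15,16\}$.
\end{theorem}

\begin{proof}
Suppose that $p<q$ are two such processes. By A3, both have an empty
set \V{need}. Thus $\V{hold}(p,q)=1$, and B4 gives $p\in\V{away}.q$.
Now A5, applied to $q$, gives $p\in\V{need}.q$, a contradiction. \qed
\end{proof}

\subsection{First-come first-served}

\begin{lemma}\label{door}
Suppose that $\V{outer}(p,q)=1$ and $\M{notify}.p.q=0$ throughout an
interval of time. Then no attempt of $q$ with $p\in\V{nbh}.q$ does both
step 12 and step 13 within this interval.
\end{lemma}

\begin{proof}
Throughout the interval, all terms of B2 are 0 by A1, and so
$p\in\V{before}.q\setminus\V{after}.q$ by B1. Step 12 of the attempt
therefore puts $p$ into $\V{prio}.q$. Since $\M{withdraw}.p.q=0$, it
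stays there until the attempt or the interval ends, and this disables
step 13. \qed
\end{proof}

\begin{theorem}\label{fcfs}
Suppose that $q$ receives the notification of an attempt of $p$, and
later does step 12 in an attempt with $p\in\V{nbh}.q$. Then this
attempt of $q$ does not reach \V{CS} before the attempt of $p$ has
reached \V{CS} or has been aborted.
\end{theorem}

\begin{proof}
By B1 and A1 we always have $\M{notify}.p.q\leq 1$, so the reception
makes it 0. From then on, the hypothesis of Lemma~\ref{door} holds for
as long as the attempt of $p$ is in $\{13,14\}$. \qed
\end{proof}

\subsection{Message complexity}

An attempt of $p$ that runs to completion sends one \M{notify} and one
\M{withdraw} to each neighbour, and one \M{req} and one \M{gra} to each
higher neighbour. An aborted attempt sends no more than this. The only
other messages are the answers in rows 5 and 9. An \M{ack} uses up one
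\M{notify} and one \M{withdraw}, and an answering \M{gra} uses up one
\M{req}. With its answers, a completed attempt thus costs three
messages per lower neighbour and six per higher neighbour.

\section{Liveness} \label{liveness}

\subsection{Liveness under weak fairness}

An execution treats a command \emph{fairly} if the command is
infinitely often disabled or infinitely often taken. The commands
considered are the components $\K{forward}(p)$ and the individual
alternatives of the components $\K{receive}(q,p)$. Nothing is required
of \K{environ}.

Let $\V{Wf}(p)$ be the set of executions that treat fairly both
$\K{forward}(p)$ and, for all $q$, every alternative of
$\K{receive}(q,p)$ and of $\K{receive}(p,q)$. Let
$\V{WF}=\bigcap_p\V{Wf}(p)$. These are the fairness assumptions of
\cite{Hes11}.

We say that a predicate holds \emph{finally} if it holds at all
sufficiently large times, and that a quantity \emph{settles} if it is
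constant from some time on.

\begin{theorem}[starvation freedom]\label{starvation}
In every execution in \V{WF}, every process is idle infinitely often.
\end{theorem}

\begin{theorem}[maximal concurrency]\label{concurrency}
In every execution in $\V{Wf}(p)$, process $p$ is idle infinitely
often, or there is a process $q$ such that finally $p\bowtie q$.
\end{theorem}

Fix an execution. Call a process $p$ \emph{stuck} if it is idle only
finitely often. It then has an attempt that never ends, so it is
finally at a fixed line $\ell(p)\in\{12,\dots,16\}$. Let $t(p)>0$ be
the first time from which it is always at that line. We define
\[
\V{rank}(p)=
\begin{cases}
(16-\ell(p),\;p) & \mbox{if $\ell(p)=14$,}\\
(16-\ell(p),\;t(p)) & \mbox{otherwise,}
\end{cases}
\]
and compare ranks in the lexicographic order, which well-orders
$\Nat^2$. Both theorems will follow from the next lemma.

\begin{lemma}\label{blocker}
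If $p$ is stuck in an execution in $\V{Wf}(p)$, there is a stuck
process $q$ with $\V{rank}(q)<\V{rank}(p)$ such that finally
$p\bowtie q$.
\end{lemma}

The proof is in Sections \ref{line12}--\ref{line14}, after one
preparation.

\subsection{Empty channels}

\begin{lemma}\label{settle}
Let $p\ne q$, and consider an execution in $\V{Wf}(p)\cup\V{Wf}(q)$.
\begin{enumerate}
\item[(a)] If $\V{outer}(p,q)$ settles, then finally
$\M{notify}.p.q=0$ and $q\notin\V{wack}.p$.
\item[(b)] If $p<q$ and $\V{inner}(p,q)$ settles, then all terms of B3
and B4 settle, and finally
\[ |p\in\V{prom}.q|=|q\in\V{need}.p| \quad\mbox{and}\quad
   \V{hold}(p,q)=|p\in\V{away}.q|\;. \]
\end{enumerate}
\end{lemma}

\begin{proof}
For (a) consider rows 1--6 of Table~\ref{moves}, and for (b) rows
7--12. The starred rows change $\V{outer}(p,q)$ and $\V{inner}(p,q)$,
respectively, so they occur finitely often. Every other row lowers a
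nonnegative term that only an earlier row raises. By induction on the
row number, all six rows occur finitely often, and so all terms of the
two equations settle. The message counts settle at 0, since otherwise a
reception would be finally enabled but taken only finitely often. This
proves (b) and the first half of (a).

If $|q\in\V{wack}.p|$ settled at 1, then B1 and B2 would give finally
$p\in\V{before}.q\cap\V{after}.q$. Row 5 would be finally enabled but
taken only finitely often, again contrary to fairness. \qed
\end{proof}

\subsection{Progress at line 12} \label{line12}

We now prove Lemma~\ref{blocker}. Let $p$ be stuck in an execution in
$\V{Wf}(p)$. After time $t(p)$ it takes no step of \K{forward}, so step
$\ell(p)$ is infinitely often disabled. Hence $\ell(p)$ is 12, 13 or
14, and the corresponding set $\V{wack}.p$, $\V{prio}.p$ or
$\V{need}.p$ is nonempty infinitely often.

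Suppose that $\ell(p)=12$. After $t(p)$, the finite set $\V{wack}.p$
does not grow. For each of its elements $q$, the value $\V{outer}(p,q)$
settles at 0, so $q$ is finally absent by Lemma~\ref{settle}(a). Thus
$\V{wack}.p$ is finally empty, and this case does not occur.

\subsection{Progress at line 13} \label{line13}

Suppose that $\ell(p)=13$. After $t(p)$, the finite set $\V{prio}.p$
does not grow, so some $q$ belongs to it at all times $\geq t(p)$. At
all these times $\M{withdraw}.q.p=0$, because by fairness such a
message would be received and would remove $q$ from $\V{prio}.p$. By
A2, we also have $q\in\V{nbh}.p$ and
$q\in\V{before}.p\setminus\V{after}.p$. Subtracting B2 from B1, with
$p$ and $q$ interchanged, gives
\[ \V{outer}(q,p)=\M{notify}.q.p+1
   \qquad\mbox{at all times $\geq t(p)$.} \]
So from time $t(p)$ on, $q$ is in $\{13,14\}$ and $p\bowtie q$. In
particular $q$ is stuck.

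If $\ell(q)=14$, then $q$ has smaller rank than $p$. Otherwise $q$ is
at line 13 at all times $\geq t(p)$. It is also there at time $t(p)-1$,
because the step between these two times is a step of $p$. Hence
$t(q)<t(p)$, and again $q$ has smaller rank.

\subsection{Progress at line 14} \label{line14}

Suppose that $\ell(p)=14$, and let $q$ be any neighbour of $p$ in its
last attempt. Then $\V{outer}(p,q)$ and $\V{inner}(p,q)$ settle at 1.
By Lemma~\ref{settle}(a), the hypothesis of Lemma~\ref{door} holds from
some time $n$ on. Now $\V{inner}(q,p)$ rises only when $q$ does step 13
with $p\in\V{nbh}.q$. By Lemma~\ref{door}, after time $n$ this can
happen only in an attempt that was already under way at $n$, and hence
at most once. So $\V{inner}(q,p)$ settles too.

Lemma~\ref{settle}(b) therefore applies to this pair, whichever of the
two is lower. It follows that $|q\in\V{need}.p|$ settles: if $p<q$ it
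is a term of B3, and if $q<p$ it finally equals, by A5, the term
$|q\in\V{away}.p|$ of B4.

The set $\V{need}.p$ is contained in the finite set $\V{nbh}.p$ by A3,
and it is nonempty infinitely often. We can thus choose the neighbour
$q$ such that finally $q\in\V{need}.p$. There are two cases.

\smallskip\noindent\emph{Case $q<p$.}
By A5 and Lemma~\ref{settle}(b), finally
\[ \V{inner}(q,p)\geq\V{hold}(q,p)=|q\in\V{away}.p|=1\;. \]
So finally $p\bowtie q$, and $q$ is stuck with $\ell(q)\geq 14$. As
$q<p$, its rank is smaller than that of $p$.

\smallskip\noindent\emph{Case $p<q$.}
Finally $\V{hold}(p,q)=0$, so Lemma~\ref{settle}(b) gives finally
$p\in\V{prom}.q\setminus\V{away}.q$. The alternative \M{prom} of
$\K{receive}(p,q)$ would falsify this, so it is taken only finitely
often. By fairness it is infinitely often disabled, which means that
infinitely often $\V{pc}.q\geq 15$ and $p\in\V{nbh}.q$. Since
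$\V{inner}(q,p)$ settles, it settles at 1. So finally $p\bowtie q$, and
$q$ is stuck with $\ell(q)\geq 15$. Its rank is smaller than that of
$p$.

\smallskip
This completes the proof of Lemma~\ref{blocker}. \qed

\subsection{End of proofs}

Theorem~\ref{concurrency} is contained in Lemma~\ref{blocker}. For
Theorem~\ref{starvation}, suppose that an execution in \V{WF} has stuck
processes. Lemma~\ref{blocker}, applied to one of least rank, gives a
contradiction. \qed

\begin{corollary}[absence of deadlock]
If no alternative of any component \K{forward} or \K{receive} is
enabled in a reachable state, then all processes are idle in that
state.
\end{corollary}

\begin{proof}
An execution that reaches this state and then repeats it forever
belongs to \V{WF}. Apply Theorem~\ref{starvation}. \qed
\end{proof}

\section{Conclusions}

The shortening of the proof has three sources. The message invariants
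are stated as equations, which together with the local facts are
inductive as they stand and can be checked on one table. Progress is
read off from the final values of the same equations, so no variant
function is needed. Finally, only the processes that are stuck in a
given execution are ordered. This removes the well-foundedness
invariant, and it lets one lemma give starvation freedom, maximal
concurrency and absence of deadlock.

The presence of infinitely many processes costs nothing extra. Each
step of the argument concerns one process or one pair, and these steps
are combined using only the finiteness of the neighbourhoods and the
well-ordering of the ranks.

\end{document}
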